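# When Must Conditional Inference Localize First?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single prediction-powered regression fit can answer every conditional question as accurately as a procedure built for that question. The targets are subpopulation means and their linear combinations. The model is any uniformly bounded, compact, symmetric convex class, and the covariate distribution is arbitrary but fixed. We prove that one fit attains the minimax error of all targets up to a factor $n^{o(1)}$ if and only if the model is within a factor $n^{o(1)}$ of an RKHS ball at resolution $n^{-1/2}$. In that case kernel ridge regression is such a fit. In every other model, even a menu of $\exp(n^{o(1)})$ fits, with the choice tuned to the target, loses a power of $n$ for infinitely many $n$. The underlying inequalities are nonasymptotic and dimension-free, and the characterization is false if $n^{o(1)}$ is replaced by a constant. For Hölder classes, the loss for subpopulation means is of exact order $n^{d^2/\{2(2s+d)^2\}}$.

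## 1. Introduction

Prediction-powered inference combines a small labeled sample with many unlabeled covariates and a black-box predictor (Angelopoulos et al., 2023). When the questions concern particular covariate values or subpopulations, the analysis can be organized in two ways. One may *estimate first*: correct the predictor once, release the resulting regression function, and read every answer from it. Or one may *localize first*: fix the target and build weights for that target alone. The first route needs one fit, and its answers obey the law of total expectation. The second balances bias and variance separately for each target, but its answers need not add up.

Sui et al. (2026) take the second route in a reproducing kernel Hilbert space (RKHS). Their Appendix D.2 asks why one should localize first, and argues that a regularization level shared by all targets forces a compromise. That argument compares tunings of one kernel method. It leaves open whether some other fit, such as a neural network or a forest, could serve all targets at once.

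In this paper, we answer that question for each fixed covariate distribution. Let $\Pi_n$ be the smallest factor by which one fit based on $n$ labels must exceed the minimax error of some target. Let $\Delta_n$ be the multiplicative distance from the model to the nearest RKHS ball, ignoring functions of norm below $n^{-1/2}$. Our main result is
$$
\Pi_n\le14\Delta_n,\qquad
\log\Delta_n\lesssim\Big\{\log n\cdot\log\Big(\log n\cdot\max_{n'\le n}\Pi_{n'}\Big)\Big\}^{1/2}.
$$
Kernel ridge regression (KRR) attains the first bound. The second says that any algorithm serving all targets forces the model to be close to an RKHS ball. At the level of polynomial rates, therefore, no algorithm can estimate first in a model where KRR cannot. We show that the square root in the second bound is sharp.

We also prove that choosing among $M$ fits according to the target reduces $\Pi_n$ by at most a factor of order $\log^5(2M)$. Target-specific tuning of a bandwidth or a ridge parameter thus gains little. Outside kernel models, the weights themselves must be redesigned for each target.

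The positive direction has a long history. In a Hilbert ball, one ridge fit is minimax among linear estimators for every linear functional (Speckman, 1979; Li, 1982); Mou et al. (2023) treat random designs. Bruns-Smith et al. (2023) show that ridge-based debiasing reduces to one undersmoothed ridge fit. Goldstein and Messer (1992) obtain optimal plug-in rates for particular functionals, and Gu and Xia (2024) develop local prediction-powered regression. The closest negative result is due to Bickel and Ritov (2003). They show that a globally rate-optimal estimator cannot also be efficient for very large families of functionals. We impose no global requirement, compare each target with its own minimax error, and identify the models in which simultaneous optimality is possible.

Our proofs borrow several ideas. Nikolov and Tang (2023) use the Hammersley–Chapman–Robbins inequality to extract an ellipsoid from the covariance of an unbiased private estimator. Derumigny and Schmidt-Hieber (2023) use such inequalities for bias–variance lower bounds. Lemma 3 adapts Pisier's approximation of the Rademacher projection (Pisier, 1989, Chapter 2). The proof for menus uses sample compression (Littlestone and Warmuth, 1986) and is inspired by Nikishin's factorization theorem. The main new ingredient is an iteration across sample sizes that converts biased nonlinear estimators into a kernel.

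Section 2 gives the setting, and Section 3 defines the two approaches. Section 4 states the main results. Sections 5 and 6 give implications and examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Background

### 2.1 Notations

Let $\rho$ be the covariate distribution, with $L^2=L^2(\rho)$ separable. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\mathbb B$ for its inner product, norm and unit ball. The Euclidean norm is $|\cdot|$. The support function of a set $A$ is $h_A(w)=\sup_{g\in A}\langle w,g\rangle$.

### 2.2 Reproducing Kernel Hilbert Spaces

For a bounded positive semidefinite operator $Q$ on $L^2$, define the ellipsoid
$$
\mathcal E(Q)=Q^{1/2}\mathbb B=\{g:\ \langle w,g\rangle^2\le\langle w,Qw\rangle\text{ for all }w\}.
$$
If $Q$ is the integral operator of a bounded kernel, then $\mathcal E(Q)$ is the unit ball of its RKHS. Conversely, suppose $\mathcal E(Q)$ is compact and consists of functions bounded by one. Then the eigenpairs $(\mu_j,\phi_j)$ of $Q$ satisfy $\sum_j\mu_j\phi_j^2\le1$ almost everywhere, so $Q$ has the bounded kernel $\sum_j\mu_j\phi_j(x)\phi_j(x')$.

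### 2.3 Conditional Inference Targets

Let $m(x)=\mathbb E[Y\mid X=x]$. The targets are
$$
\theta_w=\mathbb E[w(X)Y]=\langle w,m\rangle,\qquad w\in L^2 .
$$
The weight $w=\mathbf 1_S/\rho(S)$ gives the subpopulation mean $\mathbb E[Y\mid X\in S]$, and differences of such weights give subgroup comparisons. All bounds are uniform in $w$, so $S$ may be an arbitrarily small neighborhood of a target point.

### 2.4 Prediction-Powered Framework

**Assumption 1.** We observe $n$ independent pairs with $X_i\sim\rho$ and $Y_i\mid X_i\sim N(m(X_i),1)$. The distribution $\rho$ and a fixed predictor $f$ with $|f|\le1$ are known.

**Assumption 2.** The function $m$ belongs to a known compact, convex, symmetric set $\mathcal F\subset L^2$. Its elements are bounded by one, and $\mathcal F\ne\{0\}$.

A known $\rho$ describes the abundant-unlabeled regime. It is exact when $\rho$ is the empirical distribution of an unlabeled pool from which units are drawn for labeling. No density or eigenvalue condition is imposed. A model of the form $m-f\in\mathcal F$ is covered by subtracting $f(X_i)$ from the labels.

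## 3. Localizing First and Estimating First

### 3.1 Localizing First

The worst-case error of an estimator $\hat\theta_w$ is
$$
r(w)=\sup_{m\in\mathcal F}\{\mathbb E_m(\hat\theta_w-\theta_w)^2\}^{1/2}.
$$
Let $R_n(w)$ be its infimum over all estimators. Given a localization weight $a\in L^2$, the prediction-powered estimator is
$$
\langle a,f\rangle+\frac1n\sum_{i=1}^na(X_i)\{Y_i-f(X_i)\}.\tag{1}
$$
Put $\mathcal F_n=\mathcal F\cap n^{-1/2}\mathbb B$ and $\omega_n=h_{\mathcal F_n}$. The following is a version of the classical modulus-of-continuity bound (Donoho, 1994).

**Proposition 1.** *For every $w$,*
$$
\omega_n(w)=\inf_a\{h_{\mathcal F}(w-a)+n^{-1/2}\|a\|\},\qquad \tfrac14\omega_n(w)\le R_n(w)\le\sqrt2\,\omega_n(w).
$$
*The error of (1) is at most $\sqrt5$ times the expression in braces.*

Hence localizing first is optimal up to an absolute constant in every model.

### 3.2 Estimating First

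A *coherent rule* is a family of estimators $(\hat\theta_w)_{w\in L^2}$ satisfying $\hat\theta_{cw+c'w'}=c\hat\theta_w+c'\hat\theta_{w'}$ almost surely, for all weights $w,w'$ and scalars $c,c'$. Every fit $\hat m\in L^2$, however it is computed, gives the coherent rule $\hat\theta_w=\langle w,\hat m\rangle$. The *price of estimating first* is
$$
\Pi_n=\inf\{C:\ \text{some coherent rule has }r(w)\le CR_n(w)\text{ for all }w\}.
$$
We write $\bar\Pi_n=\max_{n'\le n}\Pi_{n'}$. Clearly $\Pi_n\ge1$.

A *menu* consists of $M$ coherent rules with errors $r_1,\dots,r_M$. Define $\Pi_n^{(M)}$ by replacing $r(w)$ above with $\min_ir_i(w)$. The choice from the menu may depend on the target, the predictor and $\rho$, but not on the labels. The covariate-only grid search of Sui et al. (2026) is a choice of this kind.

### 3.3 Distance to a Kernel Model

Let $\mathcal Q=\{Q:\mathcal E(Q)\subset\mathcal F\}$, and define
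$$
\Delta_n=\inf\big\{D\ge1:\ \mathcal F\subset D\{\mathcal E(Q)+n^{-1/2}\mathbb B\}\text{ for some }Q\in\mathcal Q\big\}.\tag{2}
$$
An RKHS ball has $\Delta_n=1$, and every model has $\Delta_n\le\sqrt n$. The next lemma gives lower bounds.

**Lemma 1.** *Let $\psi_1,\dots,\psi_p$ be orthonormal. Suppose $h_{\mathcal F}(\psi_i)\ge a$ for all $i$ and $h_{\mathcal F}(\sum_i\pm\psi_i)\le b$ for all signs. Then $\Delta_n\ge a/(bp^{-1/2}+n^{-1/2})$.*

For $Q\in\mathcal Q$, prediction-powered KRR with regularization level $1/n$ is
$$
\hat m_Q=\sum_j\frac{\mu_j}{\mu_j+1/n}\Big[\langle\phi_j,f\rangle+\frac1n\sum_{i=1}^n\phi_j(X_i)\{Y_i-f(X_i)\}\Big]\phi_j .\tag{3}
$$

## 4. Theoretical Guarantees

### 4.1 Characterization of the Price

We begin with an approximate form of the classical result for Hilbert balls.

**Theorem 1.** *Under Assumptions 1–2, if $Q$ and $D$ satisfy the inclusion in (2), then $\hat m_Q$ has $r(w)\le14D\,R_n(w)$ for every $w$. In particular, $\Pi_n\le14\Delta_n$.*

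Our main theorem is the converse.

**Theorem 2.** *Under Assumptions 1–2, let $n\ge2$ and $\ell=\lceil\log_2(5\sqrt n)\rceil$. Then*
$$
\Delta_n\le51\exp\Big\{2\sqrt{\log n\cdot\log(8\ell^2\bar\Pi_n)}\Big\}.
$$

Three features of Theorem 2 deserve comment. First, it does not depend on the dimension, the entropy of $\mathcal F$, or the size of the unlabeled pool.

Second, it concerns the given $\rho$. The design cannot be chosen to expose a non-Hilbertian part of the model. This is the main difficulty, because a nonlinear estimator can use accurately observed directions of $\mathcal F$ to recover poorly observed ones. The proof removes these directions scale by scale, using the rules at a geometric sequence of sample sizes.

Finally, one might expect the stronger conclusion that a bounded price forces a bounded distance. This is false.

**Theorem 3.** *For all integers $q\ge2$ and $n\ge q^{18}$, there is a model satisfying Assumptions 1–2 with*
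$$
\sup_{n'\ge1}\Pi_{n'}\le24q^2\qquad\text{and}\qquad\Delta_n\ge\tfrac12\exp\big\{\tfrac19\sqrt{\log n\cdot\log q}\big\}.
$$

For $q\ge\log n$, Theorems 2 and 3 match up to the constant in the exponent. For fixed $q$, the exponents differ by a factor of order $\sqrt{\log\log n}$.

### 4.2 Target-Specific Tuning

**Theorem 4.** *Under Assumptions 1–2, for all $n$ and $M$,*
$$
\Pi_n\le4000\,\lceil\log_2(2M)\rceil^5\,\Pi_n^{(M)}.
$$

Combining Theorems 1, 2 and 4 gives a dichotomy.

**Corollary 1.** *Fix $\rho$ and $\mathcal F$. Let $\delta=\limsup_n\log\Delta_n/\log n$ and $\gamma=\limsup_n\log\Pi_n/\log n$. Then $\delta^2/4\le\gamma\le\delta$, and exactly one of the following holds.*

1. *$\delta=0$. For each $n$, one KRR fit is within a factor $n^{o(1)}$ of the minimax error of every target.*
2. *$\delta>0$. Every sequence of menus within a factor $n^{o(1)}$ of these errors has sizes $M_n\ge\exp\{n^{\delta^2/20-o(1)}\}$ along a subsequence.*

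## 5. Practical Implications

### 5.1 The Role of the Target Family

The lower bounds do not depend on unusual weights. Comparisons of a subgroup with its complement already produce them.

**Proposition 2.** *Suppose $\rho$ is nonatomic and $\mathcal F$ contains a constant $c_0>0$. Consider the overall mean and all contrasts $\mathbb E[Y\mid X\in S]-\mathbb E[Y\mid X\notin S]$. If each is estimated within a factor $C$ of its minimax error by one of $M$ fits in $L^2$, then $\Pi_n^{(M)}\le17C/c_0$.*

### 5.2 The Role of the Learning Algorithm

Let $\mathcal R_n$ be the minimax value of $\mathbb E_m\|\hat m-m\|^2$ over $\mathcal F$. Let $\mathcal R_n^{\rm lin}$ be the same value among estimators linear in the labels.

**Proposition 3.** *We have $\mathcal R_n^{\rm lin}\le c\,\Delta_n^2\,\mathcal R_n$, where $c$ depends only on $\sup_{g\in\mathcal F}\|g\|$.*

Suppose a nonlinear learner improves on all linear methods by a power of $n$, as wavelet shrinkage can (Donoho and Johnstone, 1998). Then the model falls in the second case of Corollary 1. In every such model, an optimal correction of the predictor must be specific to the target. No undersmoothing or recalibration of a single fit can replace it.

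### 5.3 Confidence Intervals

By Chebyshev's inequality, $\langle w,\hat m_Q\rangle\pm14DR_n(w)/\sqrt\alpha$ has coverage at least $1-\alpha$ over $\mathcal F$. Conversely, suppose intervals centered on a coherent rule are valid at every level $1-\alpha$, with half-length at most $CR_n(w)\alpha^{-1/3}$. Integrating the tail gives $\Pi_n\le\sqrt3C$. The lower bounds therefore apply to the lengths of such intervals.

## 6. Examples

### 6.1 Hölder Classes

Let $\rho$ be uniform on the $d$-dimensional torus, and let $\mathcal F$ be the unit ball of the Hölder space $C^s$. Let $\Pi_n^{\rm mean}$ be the price when accuracy is required only for subpopulation means.

**Theorem 5.** *For every $s>0$, $\ \Pi_n^{\rm mean}\asymp n^{d^2/\{2(2s+d)^2\}}$, with constants depending on $s$ and $d$.*

The exponent tends to $1/2$ as $d/s\to\infty$. For the Hilbert–Sobolev balls of Sui et al. (2026), the price is at most $14$.

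### 6.2 Total Variation and $\ell_1$ Constraints

Take the functions on $[0,1]$ with supremum norm and total variation at most one, with $\rho$ uniform. Apply Lemma 1 to the Haar functions on $p=\lceil\sqrt n\rceil$ equal cells, with $a=1/(4\sqrt p)$ and $b=1/(2\sqrt p)$. This gives $\Delta_n\gtrsim n^{1/4}$, so the second case of Corollary 1 holds.

For the $\ell_1$ ball of $n$ orthonormal $\pm1$-valued features, Lemma 1 gives $\Delta_n\ge\sqrt n/2$. Theorem 2 then gives $\bar\Pi_n\ge n^{1/16-o(1)}$. We do not claim that this exponent is sharp.

## 7. Conclusion

Up to subpolynomial factors, one fit serves all conditional targets exactly in the models that are close to an RKHS ball. Every other model requires exponentially many fits in a power of $n$.

The results concern symmetric classes, known $\rho$ and mean squared error. They do not cover asymmetric shape constraints or coverage at a single fixed level. Corollary 1 decides whether the price exponent is positive, but does not compute it in general. The kernel in Theorem 2 comes from an existence argument, and we give no efficient construction.

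---

Appendix A contains the preliminary results and Theorem 1. Appendices B, C and D prove Theorems 2, 3 and 4. Appendix E proves the results of Sections 5 and 6.

## Appendix A. Preliminaries and Proof of Theorem 1

The set $\mathcal Q$ is convex and contains $0$, because $Q\in\mathcal Q$ means $\langle w,Qw\rangle\le h_{\mathcal F}(w)^2$ for all $w$. By Cauchy–Schwarz,
$$
\sum_ip_i\,\mathcal E(Q_i)\subset\mathcal E\Big(\sum_ip_iQ_i\Big)\quad\text{if }p_i\ge0,\ \sum_ip_i\le1.\tag{4}
$$
Let $m,m'\in\mathcal F$ and $u=m'-m$. The likelihood ratio of the sample has second moment $(\mathbb Ee^{u(X)^2})^n$ under $m$. Since $e^x\le1+14x$ on $[0,4]$, Cauchy–Schwarz gives, for any statistic $W$,
$$
(\mathbb E_{m'}W-\mathbb E_mW)^2\le\big(e^{14n\|m'-m\|^2}-1\big)\mathrm{Var}_m(W).\tag{5}
$$

**Proof of Proposition 1.** Apply Sion's minimax theorem to $\langle w-a,g\rangle+n^{-1/2}\|a\|$, with $g$ in the compact set $\mathcal F$. The infimum over $a$ is $\langle w,g\rangle$ if $\|g\|\le n^{-1/2}$ and $-\infty$ otherwise. This proves the identity.

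Estimator (1) has bias at most $h_{\mathcal F}(w-a)$ and variance at most $5\|a\|^2/n$. With $f$ replaced by zero, the variance is at most $2\|a\|^2/n$. This gives both upper bounds.

For $g\in\mathcal F_n$, the laws under $g$ and $-g$ have Kullback–Leibler divergence at most $2$. Their overlap is therefore at least $e^{-2}/2>1/16$ (Tsybakov, 2009, Lemma 2.6). Averaging the two risks gives $R_n(w)^2\ge\langle w,g\rangle^2/16$. ∎

**Proof of Lemma 1.** Let $Q,D$ satisfy (2). Averaging over signs gives $\sum_i\langle\psi_i,Q\psi_i\rangle\le b^2$. For the index with the smallest term, $a\le h_{\mathcal F}(\psi_i)\le D(bp^{-1/2}+n^{-1/2})$. ∎

**Proof of Theorem 1.** Put $\lambda=1/n$, $\mathcal E=\mathcal E(Q)$ and $J=Q(Q+\lambda I)^{-1}$. Then $\langle w,\hat m_Q\rangle$ is (1) with $a=Jw$. Since $0\preceq J\preceq I$ and $\sqrt{\lambda\mu}/(\mu+\lambda)\le1/2$,
$$
J\mathcal E\subset\mathcal E,\qquad\sqrt\lambda J\mathbb B\subset\tfrac12\mathcal E,\qquad(I-J)\mathcal E\subset\tfrac12\sqrt\lambda\,\mathbb B .
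$$
Hence $\sqrt\lambda J\mathbb B\subset\mathcal F_n$, and the variance is at most $5\lambda\|Jw\|^2\le5\omega_n(w)^2$.

For $m\in D(\mathcal E+\sqrt\lambda\mathbb B)$, the same inclusions give $Jm\in\frac32D\mathcal F$ and $\|m-Jm\|\le\frac32D\sqrt\lambda$. As $m\in\mathcal F$, it follows that $m-Jm\in\frac52D\mathcal F_n$. Thus $r(w)\le(\frac{25}4D^2+5)^{1/2}\omega_n(w)\le14DR_n(w)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Technical Lemmas

**Lemma 2.** *Suppose a coherent rule at sample size $n$ has $r\le\Gamma\omega_n$. Then there are an odd map $\Psi:\mathcal F\to L^2$ and a map $V:\mathcal F\to\mathcal Q$ such that:*

- *(i) $m-\Psi(m)\in\Gamma\mathcal F_n$ for all $m\in\mathcal F$;*
- *(ii) $\Psi(m')-\Psi(m)\in\Gamma\mathcal E(V(m))$ whenever $\|m'-m\|\le1/(5\sqrt n)$.*

*Proof.* The bias is linear in $w$ and bounded by $\Gamma\omega_n(w)$. Hence $\mathbb E_m\hat\theta_w=\langle w,\Psi_0(m)\rangle$ for some $\Psi_0(m)\in L^2$. Since $\mathcal F_n$ is closed and convex, $\Psi_0$ satisfies (i).

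The covariance is a bounded bilinear form, so $\mathrm{Var}_m(\hat\theta_w)=\Gamma^2\langle w,V_0(m)w\rangle$ for an operator $V_0(m)$. This operator lies in $\mathcal Q$ because $\omega_n\le h_{\mathcal F}$. Inequality (5) and $e^{14/25}-1<1$ give (ii) for $\Psi_0,V_0$.

Set $\Psi(m)=\{\Psi_0(m)-\Psi_0(-m)\}/2$ and $V(m)=\{V_0(m)+V_0(-m)\}/2$. Both properties are preserved, by symmetry, convexity and (4). ∎

For a function $G$ of independent variables $\xi_1,\dots,\xi_k$, write $\mathrm{Lin}\,G=\sum_j(\mathbb E[G\mid\xi_j]-\mathbb EG)$. This is an orthogonal projection in mean square.

**Lemma 3.** *Let the $\xi_j$ take finitely many values, and let $G$ take values in $\Gamma\mathcal F$. For every integer $\ell\ge1$,*
$$
\{\mathbb E\,\mathrm{dist}^2(\mathrm{Lin}\,G,\,4\ell^2\Gamma\mathcal F)\}^{1/2}\le2\ell^22^{-\ell}(\mathbb E\|G\|^2)^{1/2}.
$$

*Proof.* Let $G=\sum_jG_j$ be the orthogonal Hoeffding decomposition by degree, so that $G_1=\mathrm{Lin}\,G$. Keep each coordinate with probability $\tau$, resample it otherwise, and average. The result is $\sum_j\tau^jG_j$, which lies in $\Gamma\mathcal F$ by convexity.

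Markov's polynomial inequality gives $|p'(0)|\le4\ell^2\sup_{[0,1/2]}|p|$ for polynomials of degree at most $\ell$. By Hahn–Banach, there is a signed measure $\nu$ on $[0,1/2]$, of total variation at most $4\ell^2$, with $\int\tau^jd\nu=\mathbf 1\{j=1\}$ for $0\le j\le\ell$. Therefore
$$
G_1+\sum_{j>\ell}c_jG_j\in4\ell^2\Gamma\mathcal F,\qquad c_j=\int\tau^jd\nu,\quad|c_j|\le2\ell^22^{-\ell}.
$$
Orthogonality of the $G_j$ completes the proof. ∎

### B.2 The Iteration

*Step 1: parameters.* Put $\Gamma=2\bar\Pi_n$ and $\Lambda=4\ell^2\Gamma$. By Proposition 1, Lemma 2 applies with this $\Gamma$ at every sample size up to $n$. Let $y=\frac12\sqrt{\log n\log\Lambda}$ and $\kappa=5\lceil e^y/5\rceil$, so that $e^y\le\kappa\le5e^y$. Define
$$
k=\kappa^2,\qquad a_t=\kappa^{-t-2},\qquad n_t=1/(25a_t^2),\qquad T=\min\{t\ge0:n_t>n\}.
$$
Each $n_t$ is an integer. We have $a_t\ge2^{-\ell}$ for $t<T$, and $a_T\le n^{-1/2}$. Also $\kappa^{2T}\le n$. Hence $T\le\ell$ and
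$$
D_0:=k\Lambda^T\le25\exp\{2y+\log n\log\Lambda/(2y)\}=25e^{4y}.
$$

Let $\mathcal Z\subset\mathcal F$ be a finite $n^{-1/2}$-net of $\mathcal F$. Fix any probability distribution $\pi$ on $\mathcal Z$. Let $Z_1,\dots,Z_k\sim\pi$ and uniform signs $\epsilon_1,\dots,\epsilon_k$ be independent, and put $\xi_j=(Z_j,\epsilon_j)$. Until Step 6, $z$ ranges over the support of $\pi$.

*Step 2: the inductive statement.* For $0\le t\le T$, we construct vectors $v_t(z)\in L^2$, a set $A_t\subset\mathcal Z$, and operators $Q_0,\dots,Q_{t-1}\in\mathcal Q$ such that:

- (a) $\|v_t(z)\|\le a_t$ for all $z$, and $\pi(A_t)\ge1-3t/\ell^4$;
- (b) the sum $S_t=\sum_{j=1}^k\epsilon_jv_t(Z_j)$ has $\mathbb E\,\mathrm{dist}^2(S_t,\mathcal F)\le4^{-\ell}$;
- (c) $z/k\in\Lambda^tv_t(z)+\Gamma\sum_{s<t}\Lambda^s\mathcal E(Q_s)$ for all $z\in A_t$.

For $t=0$, take $v_0(z)=z/k$ and let $A_0$ be the support of $\pi$. Then $S_0\in\mathcal F$. Now suppose (a)–(c) hold for some $t<T$.

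*Step 3: splitting off an ellipsoid.* Take $\Psi,V$ from Lemma 2 at sample size $n_t$. Let $P$ be the metric projection onto $\mathcal F$, which is odd and $1$-Lipschitz. Define
$$
H=S_t-\Psi(PS_t),\qquad u(z)=\mathbb E[\epsilon_1H\mid Z_1=z],\qquad S'=\sum_{j\ge2}\epsilon_jv_t(Z_j).
$$
Because $S'$ is independent of $\xi_1$,
$$
v_t(z)-u(z)=\mathbb E\big[\epsilon_1\{\Psi(P(S'+\epsilon_1v_t(z)))-\Psi(PS')\}\big].
$$
The two arguments of $\Psi$ are at distance at most $a_t=1/(5\sqrt{n_t})$. Lemma 2(ii) and (4) give
$$
v_t(z)-u(z)\in\Gamma\mathcal E(Q_t),\qquad Q_t:=\mathbb E\,V(PS')\in\mathcal Q.\tag{6}
$$
The operator $Q_t$ does not depend on $z$.

*Step 4: controlling the remainder.* The function $H$ is symmetric in $\xi_1,\dots,\xi_k$ and changes sign when all the $\epsilon_j$ do. Hence $\mathrm{Lin}\,H=\sum_j\epsilon_ju(Z_j)$.

Write $H=G+(S_t-PS_t)$ with $G=PS_t-\Psi(PS_t)$. By Lemma 2(i), $G\in\Gamma\mathcal F$ and $\|G\|\le5\Gamma a_t$. By (b), the second term has root mean square norm at most $2^{-\ell}\le a_t$. Therefore
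$$
k\,\mathbb E\|u(Z_1)\|^2=\mathbb E\|\mathrm{Lin}\,H\|^2\le\mathbb E\|H\|^2\le(6\Gamma a_t)^2.\tag{7}
$$
Next apply Lemma 3 to $G$, and use that $\mathrm{Lin}$ is a contraction on the second term. This gives
$$
\{\mathbb E\,\mathrm{dist}^2(\Lambda^{-1}\mathrm{Lin}\,H,\mathcal F)\}^{1/2}\le\frac{10\ell^22^{-\ell}\Gamma a_t+2^{-\ell}}{\Lambda}=2^{-\ell}\Big(\frac{5a_t}2+\frac1\Lambda\Big)\le2^{-\ell}.\tag{8}
$$

*Step 5: closing the induction.* Let $A=\{z:\|u(z)\|\le\Lambda a_{t+1}\}$. Set $v_{t+1}=\Lambda^{-1}u\mathbf 1_A$ and $A_{t+1}=A_t\cap A$.

Since $ka_{t+1}^2=a_t^2$, Markov's inequality and (7) give $\pi(A^c)\le36\Gamma^2/\Lambda^2\le3/\ell^4$. This proves (a). The sum $S_{t+1}$ is obtained from $\Lambda^{-1}\mathrm{Lin}\,H$ by averaging over the signs $\epsilon_j$ with $Z_j\notin A$. Squared distance to $\mathcal F$ is convex, so (8) and Jensen's inequality give (b). Finally, (6) gives (c).

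*Step 6: one ellipsoid for the whole model.* At $t=T$ we have $\pi(A_T)\ge1-3/\ell^3\ge1/2$. Since $\Gamma\sum_{s<T}\Lambda^{s-T}\le1$, (c) and (4) give
$$
A_T\subset D_0\{\mathcal E(Q)+n^{-1/2}\mathbb B\}\quad\text{for some }Q\in\mathcal Q.
$$
Call a subset $A\subset\mathcal Z$ *good* if it satisfies such an inclusion, and fix a corresponding $Q_A$. We have shown that every $\pi$ gives mass at least $1/2$ to some good set. By the minimax theorem for finite games, there is a random good set $A$ with $\mathbb P(z\in A)\ge1/2$ for every $z\in\mathcal Z$.

Put $\bar Q=\mathbb EQ_A\in\mathcal Q$. Averaging $z\mathbf 1\{z\in A\}$ and using (4) gives $\mathcal Z\subset2D_0\{\mathcal E(\bar Q)+n^{-1/2}\mathbb B\}$. Since $\mathcal F\subset\mathcal Z+n^{-1/2}\mathbb B$, we conclude that $\Delta_n\le2D_0+1\le51e^{4y}$. ∎

## Appendix C. Proof of Theorem 3

*Step 1: the model.* Let $t=\lfloor\{\log n/(18\log q)\}^{1/2}\rfloor\ge1$, $p=q^{2t}$ and $s_j=p^{-2(j+1)}$. Let $\rho$ be uniform on $[0,1]$. Take orthonormal $\pm1$-valued functions $\phi_{ji}$ for $0\le j\le t$ and $1\le i\le p$. Define
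$$
\mathcal G=\{x=(x_0,\dots,x_t)\in(\mathbb R^p)^{t+1}:\ \|x_t\|_1\le1,\ |x_j-x_t|\le q^{-j}\text{ for all }j\}.
$$
Let $\mathcal F$ consist of the functions $\sum_{j,i}s_jx_{ji}\phi_{ji}$ with $x\in\mathcal G$. Since $|x_j|\le2$, these are bounded by $2\sqrt p\sum_js_j\le1$.

*Step 2: the distance.* Apply Lemma 1 to $\phi_{t1},\dots,\phi_{tp}$, with $a=b=s_t$. Since $n\ge q^{18t^2}\ge p/s_t^2$, we get $\Delta_n\ge\sqrt p/2=q^t/2$. The stated bound follows from $t\ge\frac12\{\log n/(18\log q)\}^{1/2}$.

*Step 3: the estimator.* Fix any sample size $n'$ and put $\sigma_j=1/(s_j\sqrt{n'})$, so that $\sigma_{j+1}=p^2\sigma_j$. A target has the form $\beta\cdot x$. Its modulus is $\omega=h_{\mathcal G'}(\beta)$, where $\mathcal G'=\{x\in\mathcal G:\sum_j|x_j|^2/\sigma_j^2\le1\}$.

The empirical coefficients $y_{ji}=(s_jn')^{-1}\sum_uY_u\phi_{ji}(X_u)$ satisfy $y=x+\zeta$, where $\mathbb E\zeta=0$ and $\mathrm{Var}(\beta\cdot\zeta)\le2\sum_j\sigma_j^2|\beta_j|^2$ for all $\beta$.

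Let $l$ be the first index with $\sigma_l>q^{-l}$, and let $l=t+1$ if there is none. Let $\hat a$ be the Euclidean projection of $y_{l-2}$ onto the unit $\ell_1$ ball if $l\ge2$, and let $\hat a=0$ otherwise. Set $\hat x_j=y_j$ for $j<l$ and $\hat x_j=\hat a$ for $j\ge l$. Then $\hat x-x=\zeta^{<}+e$, where $\zeta^{<}$ retains the blocks $j<l$ of $\zeta$, and $e_j=(\hat a-x_j)\mathbf 1\{j\ge l\}$.

*Step 4: the risk.* Consider a vector supported on the blocks $j<l$ with $\sum_j|x_j|^2/\sigma_j^2\le1$. It has $|x_j|\le q^{-j}$ for all $j$, and so $\|x_t\|_1\le\sqrt p\,q^{-t}=1$. It therefore lies in $2\mathcal G'$. Hence $\beta\cdot\zeta^{<}$ has standard deviation at most $2\sqrt2\,\omega$.

If $l=t+1$, then $e=0$. Otherwise put $\eta=|\hat a-x_t|$. For $l\ge2$, we have $\eta\le q^{2-l}+|\zeta_{l-2}|$ and $\mathbb E|\zeta_{l-2}|^2\le2p\sigma_{l-2}^2\le2p^{-3}\le q^{-2t}$. For $l\le1$, we have $\eta\le1$. In both cases, $(\mathbb E\eta^2)^{1/2}\le2q^{2-l}$.

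Now $\|e_t\|_1\le2$. Also $|e_j-e_t|\le q^{-j}$ for $j\ge l$, and $|e_j-e_t|=\eta$ for $j<l$. Finally, $|e_j|/\sigma_j\le(1+q^l\eta)p^{-2(j-l)}$ for $j\ge l$. Thus $e\in2(1+q^l\eta)\mathcal G'$. The total error is at most $(2\sqrt2+2+4q^2)\omega\le6q^2\omega$, and Proposition 1 gives $\Pi_{n'}\le24q^2$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Write $\omega=\omega_n$, $\Gamma=2\Pi_n^{(M)}$ and $L=\lceil\log_2(2M)\rceil$. By Proposition 1, some menu has $\min_ir_i\le\Gamma\omega$. Each $r_i$ is a seminorm with values in $[0,\infty]$. Call rule $i$ *bounded* if $r_i\le2\Gamma M^2\omega$.

In Steps 1–3, fix a finite family of targets $(w_j)$ with $\sum_j\omega(w_j)\le1$. Let the $t_j$ be independent and uniform on $[-1,1]$. For an index set $J$, put
$$
p_i(J)=\mathbb P\Big\{r_i\Big(\sum_{j\in J}t_jw_j\Big)\le2\Gamma\Big\}.
$$
We use Brunn's theorem: among parallel sections of a symmetric convex body, the central one has the largest volume. For a bounded rule, it shows that $p_i(J)$ is nonincreasing in $J$.

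*Step 1: selecting a bounded rule.* For each unbounded rule $i$, add to the family a target $e_i$ with $\omega(e_i)\le1/M$ and $r_i(e_i)>2\Gamma M$. Every random sum over the enlarged family has $\omega\le2$. Hence some rule has $p_i\ge1/M$ on that family.

An unbounded rule has $p_i<1/M$ there. Indeed, given the other coefficients, the event confines the coefficient of $e_i$ to an interval of length at most $4\Gamma/r_i(e_i)$. So the selected rule $i$ is bounded. By monotonicity, $p_i(J)\ge1/M$ for every subset $J$ of the original family.

*Step 2: compression.* Choose such a $J$ to minimize $2^{|J|}p_i(J)$. Comparison with the empty set gives $|J|\le L-1$. For $j\notin J$, minimality gives $p_i(J\cup\{j\})\ge p_i(J)/2$.

For each fixed $t_j$, the conditional probability is at most $p_i(J)$, by Brunn's theorem. The values of $t_j$ with a nonempty section form a closed symmetric interval, which must therefore contain $1/2$. Consequently,
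$$
r_i\Big(w_j-\sum_{l\in J}c_lw_l\Big)\le4\Gamma\quad\text{for some }c\text{ with }\|c\|_\infty\le2.\tag{9}
$$
This also holds trivially for $j\in J$.

*Step 3: repairing the rule.* On $L^2\times\mathbb R^J$, define the seminorm
$$
N(w,c)=r_i\Big(w-\sum_{l\in J}c_lw_l\Big)+\Gamma\|c\|_\infty .
$$
It is a norm on $\{0\}\times\mathbb R^J$. Take an Auerbach basis of this subspace, meaning unit vectors whose coordinate functionals have norm one. Extending these functionals by Hahn–Banach gives a projection $P$ onto the subspace with norm at most $|J|$.

Define the linear map $c(\cdot)$ by $(w,c(w))=(I-P)(w,0)$. Since $(I-P)(w,c)$ does not depend on $c$, we have $N(w,c(w))\le L\inf_cN(w,c)$. Let $\tilde\theta_l$ be the menu's estimate for $w_l$. The rule
$$
\hat\theta'_w=\hat\theta^{(i)}_{w-\sum_lc_l(w)w_l}+\sum_{l\in J}c_l(w)\tilde\theta_l
$$
is coherent, and its error satisfies $r'(w)\le N(w,c(w))$. Using (9) and then $c=0$, we obtain
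$$
r'(w_j)\le6L\Gamma\ \text{ for all }j,\qquad r'\le2L\Gamma M^2\omega.\tag{10}
$$
The construction of this rule uses only $i$ and $(w_l)_{l\in J}$.

*Step 4: average error over targets.* Let $\nu$ be a finitely supported distribution on $\{w:\omega(w)\le1\}$, and put $b=10L^2$. For each level $s=1,\dots,2L$, draw $b2^s$ independent targets from $\nu$ and divide each by $2Lb2^s$. The resulting family has total modulus at most one. By (10), some repaired rule satisfies
$$
r'\le\tau_s:=12L^2\Gamma b2^s
$$
on every unscaled draw of level $s$, for all $s$.

Now fix a bounded rule $i$, a set $J$ of fewer than $L$ positions, and a level $s$. Condition on the draws in $J$, which determine the repaired rule. If $\nu(r'>\tau_s)>2^{-s}$, then the probability that all other draws of level $s$ have $r'\le\tau_s$ is at most $e^{-(b-L)}$.

The number of triples $(i,J,s)$ is at most $2^L(b2^{2L+1})^L\,2L<e^{b-L}$. By a union bound, some repaired rule has $\nu(r'>\tau_s)\le2^{-s}$ for all $s$. By (10), it also has $r'\le\tau_{2L}$ on the support of $\nu$. Hence
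$$
\int r'\,d\nu\le\tau_1+\sum_{s<2L}2^{-s}\tau_{s+1}=2L\tau_1=480L^5\Gamma .
$$

*Step 5: all targets.* Put $C=481L^5\Gamma$, and let $W\subset\{\omega\le1\}$ be finite. Consider the vectors in $\mathbb R^W$ that dominate the error vector of some coherent rule. They form a convex set, because rules can be averaged. If this set missed $\{y:\max_wy_w<C\}$, separation would give a $\nu$ contradicting Step 4. So some coherent rule has $r\le C$ on $W$.

For each $w$, let $\mathcal C_w$ be the set of estimators with error at most $C\max\{\omega(w),1\}$. Let $\mathbb P_0$ be the law of the sample under $m=0$, to which all laws in the model are equivalent. The set $\mathcal C_w$ is nonempty, bounded and convex in $L^2(\mathbb P_0)$. It is closed by Fatou's lemma, and hence weakly compact.

Each linearity relation defines a closed subset of $\prod_w\mathcal C_w$. Any finite number of these relations can be satisfied together, by the result for finite $W$. Tychonoff's theorem therefore gives a coherent rule in the product. By homogeneity, it has $r\le C\omega\le4CR_n$. Finally, $4C\le4000L^5\Pi_n^{(M)}$. ∎

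**Proof of Corollary 1.** Theorem 1 gives $\gamma\le\delta$. Since $\bar\Pi_n\le n^{\gamma+o(1)}$, Theorem 2 gives $\delta\le2\sqrt\gamma$. The first case follows from Theorem 1. For the second, apply Theorem 4 along a subsequence on which $\Pi_n\ge n^{\delta^2/4-o(1)}$. ∎

## Appendix E. Proofs for Sections 5 and 6

**Proof of Proposition 2.** Let $w$ have mean zero and satisfy $|w|\le1$. Fix an orthonormal basis of $L^2$ starting with the constant $1$. By Lyapunov's convexity theorem, there is a set $S_k$ whose indicator has the same first $k$ coefficients as $(1+w)/2$. The contrast weights $w_k=2\mathbf 1_{S_k}-2\mathbf 1_{S_k^c}$ then converge weakly to $2w$. Since $\mathcal F_n$ is compact, $\omega_n(w_k)\to\omega_n(2w)$.

One of the fits serves infinitely many $w_k$. By Fatou's lemma and Proposition 1, it has $r(w)\le\sqrt2C\omega_n(w)$. Scaling, $L^2$ approximation and the same subsequence argument extend this to every mean-zero $w$.

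Now shift each fit by a random constant so that its overall mean is the menu's estimate of $\mathbb EY$. Write a general weight as $w=w_0+c$, with $w_0$ of mean zero. Since $c_0/\sqrt n\in\mathcal F_n$, we have $\omega_n(c)\le|c|/\sqrt n\le\omega_n(w)/c_0$. Some shifted fit therefore has
$$
r(w)\le\sqrt2C\{\omega_n(w_0)+\omega_n(c)\}\le3\sqrt2C\omega_n(w)/c_0\le17CR_n(w)/c_0.\qquad∎
$$

**Proof of Proposition 3.** Let $Q,D$ satisfy (2), and order the eigenvalues of $Q$ decreasingly. Let $k$ be the largest index with $\mu_k\ge k/n$, and let $k=0$ if there is none. The series estimator on $\phi_1,\dots,\phi_k$ has risk at most
$$
2k/n+D^2(\sqrt{\mu_{k+1}}+n^{-1/2})^2\le6D^2(k+1)/n.
$$
The hypercube $n^{-1/2}\sum_{j\le k}\pm\phi_j$ lies in $\mathcal E(Q)\subset\mathcal F$, and adjacent vertices have Kullback–Leibler divergence $2$. Assouad's lemma gives $\mathcal R_n\gtrsim k/n$. For any $g\in\mathcal F$, the pair $\pm g/\sqrt n$ gives $\mathcal R_n\gtrsim\|g\|^2/n$. Combining the three bounds proves the claim. ∎

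**Proof of Theorem 5.** It suffices to treat large $n$. Put $H=n^{-1/(2s+d)}$, and choose $b\asymp H^{(2s+2d)/(2s+d)}$ with $1/b$ an integer. Then $b\le H$ and
$$
\sqrt n\,b^s\asymp H^{-s}(nb^d)^{-1/2}\asymp n^{d^2/\{2(2s+d)^2\}}.\tag{11}
$$
Take a bounded, symmetric, compactly supported smoothing kernel $K$ of order greater than $s$. Its rescaling $K_b$ satisfies $\|K_b*g-g\|_\infty\lesssim b^s$ on $\mathcal F$.

*Step 1: the benchmark.* Let $w\in L^2$ be a probability density. Let $\pi=(\pi_j)$ be its masses on a grid of cubes of side $\asymp H$. We claim that
$$
\max\{n^{-1/2},H^s|\pi|\}\lesssim\omega_n(w)\lesssim H^s.\tag{12}
$$
Smoothing with $K_H$ shows that every $g\in\mathcal F_n$ has $\|g\|_\infty\lesssim H^s+H^{-d/2}\|g\|\lesssim H^s$. This gives the upper bound.

For the lower bound, test against the constant $n^{-1/2}$ and against $cH^s\sum_j\pi_j\varphi_j/|\pi|$. Here $\varphi_j\ge0$ is a rescaled smooth bump, equal to one on cube $j$ and supported on its triple. For small $c$, both functions lie in $\mathcal F_n$.

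*Step 2: upper bound.* Use the fit $\hat m=n^{-1}\sum_iY_iK_b(\cdot-X_i)$. Its bias at $w$ is $O(b^s)$. The function $K_b*K_b$ is $O(b^{-d})$ and has support of diameter $O(H)$. Hence the variance is at most $2\|K_b*w\|^2/n\lesssim|\pi|^2/(nb^d)$. Now (11), (12) and Proposition 1 give the upper bound.

*Step 3: lower bound.* Suppose a coherent rule is within a factor $C$ of the minimax error for all subpopulation means. Divide the torus into cells of side $b$. Let $m_\epsilon=cb^s\sum_j\epsilon_j\psi_j\in\mathcal F$, where $\psi_j\ge0$ is a rescaled smooth bump inside cell $j$ and the $\epsilon_j$ are signs. The mean of $m_\epsilon$ on cell $j$ is $c'b^s\epsilon_j$ for a constant $c'>0$. Let $\hat\theta_j$ be its estimate.

By coherence, $b^d\sum_j\epsilon_j\hat\theta_j$ is the difference between the estimated totals on the positive cells and on the negative cells. Each total has minimax error at most $\sqrt{2/n}$. Therefore
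$$
b^d\sum_j\epsilon_j\mathbb E_{m_\epsilon}\hat\theta_j\ge c'b^s-2\sqrt2\,Cn^{-1/2}.
$$
By (12), $\hat\theta_j$ has standard deviation $O(CH^s)$. Since $nb^{2s+d}\le1$, inequality (5) shows that flipping $\epsilon_j$ changes its expectation by $O\{CH^sb^s(nb^d)^{1/2}\}$. Averaging the last display over $\epsilon$ gives
$$
b^s\lesssim Cn^{-1/2}+CH^sb^s(nb^d)^{1/2}.
$$
Together with (11), this proves the lower bound. ∎
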